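# Minimax difference-in-differences estimation of incremental policy effects when cluster members share a latent propensity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Matsushita (2026) estimate direct and spillover effects of multiplying treatment odds by $\delta$. They obtain the rate $M^{-1/2}$ from $M$ clusters when treatments are independent given observed covariates. We determine what is possible when the $n$ members of a cluster instead share an unobserved propensity with unknown distribution. We assume bounded outcome changes, overlap in the number treated, and mean trends and effects that do not depend on this propensity. Fix $\delta\ne1$ and let $\bar\delta=\max(\delta,1/\delta)$. No cluster size $n\ge2$ allows a worst-case error below $M^{-1/(2\bar\delta)-o(1)}$, even if the outcome regression is known. When $n\to\infty$ with $n\le M^{1-1/\bar\delta}$, we find the logarithm of the minimax error to first order and construct an estimator that attains it. For $\log M\ll n\le M^{o(1)}$, we also find the exact exponents under three common exposure mappings.

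## 1. Introduction

Difference-in-differences (DID) is valued because it tolerates unobserved factors that influence both treatment and the level of the outcome. In clustered data such factors are often shared. Members of a household have the same information about a pension, and residents of a village have the same access to a clinic. A shared factor can cancel from outcome changes and still make treatments dependent.

Li and Matsushita (2026), henceforth LM, develop efficient DID estimation under the cluster incremental propensity score (CIPS) policy, which multiplies everyone's treatment odds by $\delta$. Their theory requires independent treatments given observed covariates. Yet in their application, only 88 of 882 two-member households have one treated and one untreated member. This paper asks how much of the root-$M$ theory survives if independence holds only given a latent cluster propensity. One might expect large clusters to restore it, since a cluster's treated share then reveals its propensity. They do not.

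There are three contributions. All concern a fixed $\delta\ne1$ and the model of Assumption 1: a common latent propensity, bounded outcome changes, overlap in the treated count, and mean trends and effects free of the latent variable.

First, we prove a lower bound with an explicit rate $r_{M,n}(\delta)$, which is never below $M^{-1/(2\bar\delta)}$. At the ends of LM's reported range $\delta\in[1/2,2]$, the best possible exponent is therefore $1/4$.

Second, we construct an estimator that matches the bound on the logarithmic scale when $n\to\infty$ and $n\le M^{1-1/\bar\delta}$. It uses no exposure mapping and no model for the latent distribution. The rate covers the whole transition from partial identification, which dominates when $M\ge4^n$, to the exponent $1/(2\bar\delta)$, reached when $n\gg\log M$.

Third, for $\log M\ll n\le M^{o(1)}$, we measure what an exposure mapping buys. The exponent is $1/2$ for the treated share, $\min(1/2,1/\delta)$ for having any treated peer, and $2\delta/(1+\delta)^2$ for having a treated majority.

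The paper draws on two literatures. The first studies policies that shift observed treatment probabilities. Kennedy (2019) introduced incremental interventions, and Lee, Zeng and Hudgens (2025) extended them to clusters. Barkley et al. (2020) shift the intercept of a logistic model with a normal random effect. Our policy is theirs, without covariates and with the random-effect distribution unspecified.

The second studies mixtures. For fixed-effects binary panels, Chernozhukov et al. (2013) and Davezies, D'Haultfœuille and Laage (2021) give conditions under which identified sets shrink exponentially. Davezies et al. and Beyhum et al. (2026) estimate average effects through approximations that admit unbiased estimators. Tian, Kong and Valiant (2017), Vinayak et al. (2019) and Lee and Kennedy (2026) obtain minimax rates for the mixing distribution of a binomial mixture. We take the strategy of polynomial approximation and moment matching from this work and from Wu and Yang (2019). To our knowledge, the minimax rate for the joint effect of an odds shift on a whole cluster was not known.

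Section 2 describes the model and Section 3 treats identification. Section 4 gives the lower bound, the estimator and the exposure-specific rates. Section 5 returns to the pension example, and Section 6 concludes. Appendix A lists notation and Appendix B contains the proofs.

## 2. Set-up

### 2.1. Data structure

We observe $M$ i.i.d. clusters of size $n\ge2$. Unit $j$ of cluster $i$ has outcomes $Y_{ij1},Y_{ij2}$ and a binary treatment $A_{ij}$, received in period 2. Write $\Delta Y_{ij}=Y_{ij2}-Y_{ij1}$, $A_i=(A_{ij})_{j\le n}$ and $S_i=\sum_jA_{ij}$. Each cluster has an unobserved propensity $Q_i\in[0,1]$ with unknown law $G$. Let
$$b_n(s;q)=\binom ns q^s(1-q)^{n-s}.$$

### 2.2. Potential outcomes and the latent CIPS policy

Potential outcomes $Y_{ij1}(a)$ and $Y_{ij2}(a)$ are indexed by the full treatment vector $a=(a_j,a_{-j})$. The policy replaces a propensity $q$ by
$$q_\delta=\frac{\delta q}{1-q+\delta q}.$$
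A peer configuration with $|a_{-j}|$ treated members then has probability
$$\pi_\delta(a_{-j}\mid q)=q_\delta^{|a_{-j}|}(1-q_\delta)^{n-1-|a_{-j}|}.$$

### 2.3. The causal estimands

We use LM's direct and spillover effects on the treated, with $Q_i$ in the place of their covariates:
$$\theta_j^{DATT}(a_{-j},q)=\mathbb E[Y_{ij2}(1,a_{-j})-Y_{ij2}(0,a_{-j})\mid A_i=(1,a_{-j}),Q_i=q],$$
$$\theta_j^{SATT}(a_{-j},q)=\mathbb E[Y_{ij2}(0,a_{-j})-Y_{ij2}(\mathbf 0)\mid A_i=(1,a_{-j}),Q_i=q].$$
For $\bullet\in\{DATT,SATT\}$, the target is
$$\tau^\bullet(\delta)=\frac1n\sum_{j=1}^n\sum_{a_{-j}}\mathbb E\big[\pi_\delta(a_{-j}\mid Q_i)\,\theta_j^\bullet(a_{-j},Q_i)\mid A_{ij}=1\big].\tag{1}$$

### 2.4. Relation to the literature

A standard average effect in a logit panel integrates a fixed smooth function of the latent variable. The integrand in (1) involves $n-1$ counterfactual treatments and can vary on the scale $n^{-1/2}$. This is also the precision with which $S_i/n$ measures $Q_i$. The problem thus resembles deconvolution with a supersmooth functional and supersmooth noise, where intermediate polynomial rates occur (Butucea and Comte, 2009).

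It also resembles the prediction of unseen species (Good and Toulmin, 1956; Orlitsky, Suresh and Wu, 2016). Our exponent $\min(1/2,1/\delta)$ for the any-treated-peer mapping is the one established for that problem by Polyanskiy and Wu (2019). Unrestricted spillovers turn out to be strictly harder.

## 3. Identification

**Assumption 1.** For a fixed $\epsilon\in(0,1/4]$:

1. (Latent assignment) Given $Q_i$, the $A_{ij}$ are independent Bernoulli$(Q_i)$.
2. (Consistency and no anticipation) Observed outcomes are the potential outcomes at $A_i$, and $Y_{ij1}(a)=Y_{ij1}(\mathbf 0)$.
3. (Trends) $\mathbb E[Y_{ij2}(a)-Y_{ij1}(\mathbf 0)\mid A_i,Q_i]=m_j(a)$ for all $j,a$, where $m_j$ is an unknown function.
4. (Overlap) $\mathbb P(S_i=s)\ge\epsilon/(n+1)$ for $s=0,\dots,n$.
5. (Boundedness) $|\Delta Y_{ij}|\le1$.

Condition 3 lets $Q_i$ affect outcome levels arbitrarily. It implies LM's parallel-trends conditions and also excludes selection on gains, so our lower bounds owe nothing to confounding. Condition 4 holds whenever $G$ has a density of at least $\epsilon$.

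For $0\le s\le n-1$, let $\mu_1(s)$ be the expected average of $\Delta Y_{ij}$ over treated members given $S_i=s+1$. Let $\mu_0(s)$ be the expected average over untreated members given $S_i=s$. Define the identified *profiles*
$$f^{DATT}(s)=\mu_1(s)-\mu_0(s),\qquad f^{SATT}(s)=\mu_0(s)-\mu_0(0).$$
For any profile $f$, put
$$F_f(q)=q\sum_{s=0}^{n-1}f(s)\,b_{n-1}(s;q_\delta).$$

**Proposition 1 (Identification).** Under Assumption 1,
$$\tau^\bullet(\delta)=\mathbb E[F_{f^\bullet}(Q_i)]\,/\,\mathbb E[Q_i].\tag{2}$$
This is identified if $\delta=1$ or $f^\bullet$ is constant. Otherwise it is not identified at any $G$ that dominates a positive multiple of Lebesgue measure on some interval.

**Example 1 (Pairs).** For $n=2$,
$$\tau^\bullet(\delta)=f^\bullet(0)+\{f^\bullet(1)-f^\bullet(0)\}w_\delta,\qquad w_\delta=\mathbb E[QQ_\delta]/\mathbb E[Q].$$
Let $\rho_a=\mathbb P(A_{i2}=1\mid A_{i1}=a)$. The classical moment argument (Karlin and Studden, 1966) shows that the identified set of $w_\delta$ is the interval with endpoints
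$$1-\frac{1-\rho_1}{1+(\delta-1)\rho_a},\qquad a=0,1.\tag{3}$$

## 4. Minimax rates

Let $\mathcal P_n$ contain all laws satisfying Assumption 1, and define
$$\mathcal R^\bullet_{M,n}(\delta)=\inf_{\hat\tau}\sup_{\mathcal P_n}\mathbb E|\hat\tau-\tau^\bullet(\delta)|.$$
Put $\beta=(\delta-1)/(\delta+1)$ and
$$\Lambda_\delta(t)=\log\frac{\cosh t-|\beta|}{1-|\beta|\cosh t},\qquad I_\delta(x)=\sup_{t\ge0:\ |\beta|\cosh t<1}\{xt-\Lambda_\delta(t)\}.$$
In particular,
$$I_1(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x),$$
which increases from $0$ to $\log2$ on $[0,1]$. Define
$$x_*=\max\{x\in[0,1]:2nI_1(x)\le\log M\},\qquad r_{M,n}(\delta)=e^{-nI_\delta(x_*)},\qquad\ell=\min(n,\log M).\tag{4}$$
Informally, the data reveal polynomial moments of $G$ up to degree $nx_*$, and $r_{M,n}(\delta)$ is the size of the part of the target beyond that degree.

**Theorem 1 (Lower bound).** Fix $\delta\ne1$. There are constants $C,\ell_0$, depending only on $\delta$, such that for both effects and all $M,n$ with $\ell\ge\ell_0$,
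$$\mathcal R^\bullet_{M,n}(\delta)\ge r_{M,n}(\delta)\exp\{-C\sqrt{\ell\log\ell}\}.$$
The bound holds on a submodel in which outcomes are known, nonrandom functions of own treatment and the number of treated peers.

### 4.1. Estimation and a matching upper bound

Let $T_k$ be the Chebyshev polynomial of degree $k$. Set $d=\lceil n/\ell\rceil$ and $K=\lfloor(n-d)x_*\rfloor$, neither of which depends on $\delta$. For a profile $f$, define
$$\gamma_k(f)=\frac1\pi\int_0^\pi F_f\big(\sin^2\tfrac v2\big)\cos(kv)\,dv,\qquad P_f(q)=\gamma_0(f)+2\sum_{k=1}^K\gamma_k(f)T_k(1-2q).$$
Since $K\le n$, there is a unique vector $g_f$ with
$$P_f(q)=\sum_{s=0}^ng_f(s)b_n(s;q).$$
Thus $\mathbb E[g_f(S_i)\mid Q_i]=P_f(Q_i)$.

Split the clusters into two halves. On the first half, estimate each $\mu_a(s)$ by its sample analogue, using zero for an empty cell, and form $\hat f^\bullet$. With $\widehat{\mathbb E}$ denoting the average over the second half, let
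$$\hat\tau^\bullet(\delta)=\frac{\widehat{\mathbb E}[g_{\hat f^\bullet}(S_i)]}{\max\{\widehat{\mathbb E}[S_i/n],\ \epsilon/2\}}.\tag{5}$$

**Theorem 2 (Upper bound).** Fix $\delta\ne1$. There are constants $C,\ell_0$, depending only on $\delta$ and $\epsilon$, such that for both effects, whenever $\ell\ge\ell_0$ and $n\le M$,
$$\sup_{\mathcal P_n}\mathbb E|\hat\tau^\bullet(\delta)-\tau^\bullet(\delta)|\le C\ell^{3/2}r_{M,n}(\delta)+C\sqrt{n/M}.$$

**Corollary 1 (Exact exponents).** Fix $\delta\ne1$ and either effect.

(a) As $M\to\infty$, $\ \inf_{n\ge2}\mathcal R^\bullet_{M,n}(\delta)\ge M^{-1/(2\bar\delta)-o(1)}$.

(b) If $n\to\infty$ and $n\le M^{1-1/\bar\delta}$, then
$$\log\mathcal R^\bullet_{M,n}(\delta)=-(1+o(1))\,nI_\delta(x_*).$$

(c) Under the conditions of (b),
$$\mathcal R^\bullet_{M,n}(\delta)=\begin{cases}e^{-nI_\delta(1)+o(n)}&\text{if }M\ge4^n,\\ M^{-1/(2\bar\delta)+o(1)}&\text{if }n/\log M\to\infty.\end{cases}$$

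For $\delta=2$, the two regimes give approximately $0.771^n$ and $M^{-1/4}$. If $Q_i$ were observed, replacing $g_{\hat f}(S_i)$ by $F_{\hat f}(Q_i)$ in (5) would give error $O(\sqrt{n/M})$ by the same proof. The term $r_{M,n}(\delta)$ is thus the cost of not observing the propensity.

**Remark 1 (Covariates).** Suppose conditions 1–3 and 5 hold given observed covariates $X_i$, and $\mathbb E[Q_i]\ge\epsilon/2$. Let $\hat f(\cdot,x)$ be an estimate of the conditional profile, bounded by 2 and computed from the first half. Use $g_{\hat f(\cdot,X_i)}(S_i)$ in (5). Because (14) below is uniform over profiles, Theorem 2 holds with $\sqrt{n/M}$ replaced by $\mathbb E\|\hat f(\cdot,X)-f(\cdot,X)\|_\infty$, for an independent draw $X$.

### 4.2. Exposure mappings

For a known mapping $e(s)$, let $\mathcal P_n(e)\subset\mathcal P_n$ contain the laws with
$$m_j(a)=\eta_{0j}(a_j)+\eta_{1j}(a_j)\,e(|a_{-j}|),$$
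where $\eta_{0j},\eta_{1j}$ are unknown. We consider three mappings.

| Exposure | $e(s)$ | $\kappa$ |
|---|---|---|
| Treated share | $s/(n-1)$ | $0$ |
| Any treated peer | $\mathbf 1\{s\ge1\}$ | $\delta/2$ |
| Share at least $\alpha$, for fixed $\alpha\in(0,1)$ | $\mathbf 1\{s\ge\alpha(n-1)\}$ | $\{\alpha+\delta(1-\alpha)\}^2/\delta$ |

**Theorem 3 (Exposure-specific exponents).** Fix $\delta\ne1$. Let $M\to\infty$ with $n/\log M\to\infty$ and $\log n/\log M\to0$. For each mapping above and either effect, the minimax absolute error over $\mathcal P_n(e)$ is
$$M^{-1/(2\max(\kappa,1))+o(1)}.$$

For a threshold, let $q$ be the propensity that the policy moves onto it, so that $q_\delta=\alpha$. Then $\kappa=\alpha(1-\alpha)/\{q(1-q)\}$. The exponent falls below $1/2$ exactly when the policy raises the variance of treatment in those clusters.

For a majority threshold this happens at every $\delta\ne1$. Moreover, the supremum of $\kappa$ over $\alpha$ is $\bar\delta$. In this regime, restricting profiles to be monotone therefore does not improve the exponent $1/(2\bar\delta)$.

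## 5. Application: pension receipt in two-member households

LM report a treated share of $0.695$, and discordant treatments in $88/882\approx0.100$ of two-member households. Independent treatments with common probability $0.695$ would give a discordance rate of $0.424$. Conditional independence with propensities anywhere in LM's clipping range $[0.05,0.95]$ gives at least $0.095$.

For illustration, apply the overall treated share to these households and ignore covariates and sampling error. Then $\rho_1\approx0.928$ and $\rho_0\approx0.164$, and (3) gives
$$w_{1/2}\in[0.866,0.922],\qquad w_2\in[0.938,0.963].$$
Independence with a common propensity would give $0.533$ and $0.820$. With the profile held fixed, the latent model thus implies a much flatter policy curve. This is arithmetic on published summaries, not a reanalysis of the data.

## 6. Discussion

Root-$M$ estimation of CIPS effects does not extend to an unspecified latent cluster propensity at any fixed $\delta\neq1$. Under Assumption 1, bounded clusters fail to identify the effects in general. Growing clusters allow an exponent of at most $1/(2\bar\delta)$, and this exponent is attained. The lower bounds carry over to every larger model containing ours.

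Three limitations remain. The upper bounds require a common propensity within a cluster, so they do not cover unit-specific logit offsets. The least favourable laws of $Q_i$ have full support, and a known smaller support could change the exponents. Finally, we determine exponents, not logarithmic factors or constants.

## Appendix A. Notation

Positive constants $c,C$ may change between lines. They depend only on $\delta$, on $\epsilon$ in upper bounds, and on $\alpha$ in Theorem 3. We abbreviate $\Lambda=\Lambda_\delta$ and $r=r_{M,n}(\delta)$.

| Symbol | Meaning |
|---|---|
| $\zeta=v+\mathrm it$ | Complex angle |
| $q,\ z$ | $\sin^2(\zeta/2)$ and its shift $q_\delta$ |
| $R(v,t)$ | $\lvert z\rvert+\lvert1-z\rvert$ |
| $y(v,t)$ | $\lvert z\rvert/R$ |
| $\Phi_f(\zeta)$ | $F_f(\sin^2(\zeta/2))$ |
| $H_f(t)$ | $\max_v\lvert\Phi_f(v+\mathrm it)\rvert$ |
| $t_\infty$ | $\operatorname{arcosh}(1/\lvert\beta\rvert)$ |

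## Appendix B. Proofs

### B.1. Proof of Proposition 1 and Example 1

Conditions 2 and 3 give
$$\theta_j^{DATT}=m_j(1,a_{-j})-m_j(0,a_{-j}),\qquad\theta_j^{SATT}=m_j(0,a_{-j})-m_j(\mathbf 0).$$
Given $S_i$, the vector $A_i$ is uniform. Hence $\mu_a(s)$ is the average of $m_j(a,a_{-j})$ over all $j$ and all $a_{-j}$ with $|a_{-j}|=s$. The law of $Q_i$ given $A_{ij}=1$ is $q\,dG(q)/\mathbb E[Q]$. Grouping (1) by $|a_{-j}|$ gives (2).

The law of $A_i$ determines, and is determined by, the first $n$ moments of $G$. If $\delta=1$ or $f$ is constant, $F_f$ is a polynomial of degree at most $n$, so (2) is identified.

Otherwise $\sum_sf(s)b_{n-1}(s;z)$ is a nonconstant polynomial in $z$. Then $F_f$ has a pole at $q=1/(1-\delta)$ and is not a polynomial on any interval. On the interval in the statement, let $\chi\ne0$ be the residual of its $L_2$ projection on polynomials of degree at most $n$. For small $\eta>0$, the law $dG+\eta\chi\,dq$ has the same first $n$ moments as $G$ and a different value of (2). Draw the potential outcomes from their original conditional law given $A_i$, independently of the new $Q_i$ given $A_i$. This preserves Assumption 1 and the observed distribution.

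For Example 1, the function $\phi(q)=qq_\delta$ has a third derivative of constant sign. Consider its quadratic Hermite interpolants at $(0,\rho_1,\rho_1)$ and $(\rho_0,\rho_0,1)$. The error factors $q(q-\rho_1)^2$ and $(q-\rho_0)^2(q-1)$ have opposite signs on $[0,1]$, so these interpolants bracket $\phi$. Equality is attained by two laws with the observed first two moments:

- the law on $\{0,\rho_1\}$ with mass $\mathbb E[Q]/\rho_1$ at $\rho_1$;
- the law on $\{\rho_0,1\}$ with mass $(1-\mathbb E[Q])/(1-\rho_0)$ at $\rho_0$.

Evaluating $w_\delta$ under them gives (3), and their mixtures fill the interval. ∎

### B.2. Preliminary identities

Direct calculation gives
$$|q|=\tfrac12(\cosh t-\cos v),\qquad|1-q|=\tfrac12(\cosh t+\cos v),\qquad1-q+\delta q=\tfrac{\delta+1}2(1-\beta\cos\zeta).\tag{6}$$
Thus $\Phi_f(\zeta)=\sum_{k\in\mathbb Z}\gamma_{|k|}(f)e^{\mathrm ik\zeta}$ is analytic for $|t|<t_\infty$. In that strip,
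$$R=\frac{\cosh t-\beta\cos v}{|1-\beta\cos\zeta|}=\Big\{1-\frac{(1-\beta^2)\sinh^2t}{(\cosh t-\beta\cos v)^2}\Big\}^{-1/2},$$
$$y=\Big(\frac12-\frac{\cos v}{2\cosh t}\Big)_{\delta},\qquad|b_N(s;z)|=R^N\,b_N(s;y).\tag{7}$$
Hence $R(\cdot,t)$ is maximized at the point $v_*\in\{0,\pi\}$ with $\beta\cos v_*=|\beta|$, where it equals $e^{\Lambda(t)}$. The second formula for $R$ also shows that
$$\log R=\tfrac12t^2\sigma(v,t),\qquad\sigma(v,0)=\frac{1-\beta^2}{(1-\beta\cos v)^2}=\frac{\{y+\delta(1-y)\}^2}{\delta}\bigg|_{t=0},\tag{8}$$
for a smooth function $\sigma$.

The function
$$\Lambda(t)-\log\cosh t=\log\frac{1-|\beta|/\cosh t}{1-|\beta|\cosh t}$$
is nonnegative and increasing on $[0,t_\infty)$. In particular $|q|\le\cosh t\le e^{\Lambda(t)}$. From (7), a contour shift and the triangle inequality, respectively,
$$H_f(t)\le\|f\|_\infty e^{n\Lambda(t)},\qquad|\gamma_k(f)|\le H_f(t)e^{-kt},\qquad H_f(t)\le2\sum_{k\ge0}|\gamma_k(f)|e^{kt}.\tag{9}$$
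By symmetry and the maximum principle, $H_f$ is nondecreasing on $[0,t_\infty)$.

Next,
$$\Lambda''(t)=\frac{1-|\beta|\cosh t}{(\cosh t-|\beta|)^2}+\frac{|\beta|(\cosh t-|\beta|)}{(1-|\beta|\cosh t)^2}>0.$$
Also $\Lambda'(0)=0$, $\Lambda''(0)=\bar\delta$, and $\Lambda'(t)\to\infty$ as $t\uparrow t_\infty$. Define $t_*<\bar t$ by $\Lambda'(t_*)=x_*$ and $\Lambda'(\bar t)=2$. On $[0,\bar t]$ we have $c\le\Lambda''\le C$, and so $\bar t-t_*\ge c$.

The series $I_1(x)=\sum_{k\ge1}x^{2k}/\{2k(2k-1)\}$ gives $x^2/2\le I_1(x)\le x^2\log2$. Therefore
$$\ell/2\le nx_*^2\le\ell,\qquad c\ell\le nt_*^2\le C\ell,\qquad r=e^{n\Lambda(t_*)-nx_*t_*},\qquad-\log r\ge c\ell.\tag{10}$$

Finally, Stirling's formula gives
$$b_N(s;s/N)\ge\{8s(1-s/N)\}^{-1/2}\qquad(0<s<N).\tag{11}$$
In particular, $b_N(s;s/N)\ge(2N)^{-1/2}$ for all $0\le s\le N$.

### B.3. Proof of Theorem 1

The first lemma turns a single high-order coefficient into a lower bound. The second locates a large coefficient.

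**Lemma 1.** If $\|f\|_\infty\le1$ and $k\ge nx_*+1$, then $\mathcal R^\bullet_{M,n}(\delta)\ge|\gamma_k(f)|/3$.

*Proof.* Let $Q=\sin^2(V/2)$. Under $\mathbb P_0$, let $V$ be uniform on $[0,\pi]$. Under $\mathbb P_1$, give it density $(1+\frac12\cos kv)/\pi$. In both cases $Q$ has density at least $1/\pi$, so overlap holds. Since $k\ge2$, both laws have $\mathbb E[Q]=1/2$.

Set $Y_{ij1}=0$. Take $Y_{ij2}(a)=a_jf(|a_{-j}|)$ for DATT and $Y_{ij2}(a)=f(|a_{-j}|)$ for SATT. The profiles are $f$ and $f-f(0)$. By (2), in either case the targets under the two laws differ by $\gamma_k(f)$.

We use the classical diagonalization of the Bernstein–Durrmeyer operator (Berens and Xu, 1991),
$$\mathcal D\phi(q)=\sum_sb_n(s;q)\,\mathbb E_0[\phi(Q)\mid S=s].$$
This operator is self-adjoint in $L_2(\mathbb P_0)$, and
$$\mathbb E_0[Q^k\mid S=s]=\prod_{l=1}^k\frac{s+l-1/2}{n+l}.$$
Thus $\mathcal D$ preserves polynomials of degree at most $k$, for every $k$. The orthogonal polynomial $T_k(1-2q)$ is therefore an eigenfunction. Comparing leading coefficients gives its eigenvalue,
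$$\lambda_k=\prod_{l=1}^k\frac{n-l+1}{n+l}.$$
This vanishes for $k>n$. If $k\le n$, then $x_*<1$ and
$$-\log\lambda_k\ge\sum_{l=1}^{k-1}\log\frac{n+l}{n-l}\ge2nI_1\Big(\frac{k-1}n\Big)\ge\log M.$$

The likelihood ratio of one observed cluster is $1+\frac12\mathbb E_0[\cos kV\mid S]$. Its $\chi^2$ divergence is $\lambda_k/8\le1/(8M)$. The total variation distance between the two samples is then at most $\frac12(e^{1/8}-1)^{1/2}<\frac13$. Le Cam's two-point inequality bounds the risk below by $\frac12|\gamma_k(f)|(1-\frac13)$. ∎

**Lemma 2.** Let $t_0>0$, $0<h\le1$, $t_1=t_0+h$ and $t_2=t_0+2h$. Let $\psi$ satisfy $0<L_1\le\psi''\le L_2$ on $[t_0,t_2]$. Suppose $u_k\ge0$ for $k\ge0$, and for some $B>0$,
$$u_k\le Be^{\psi(t)-kt}\ \ (t=t_0,t_2),\qquad\sum_ku_ke^{kt_1}\ge\frac{e^{\psi(t_1)}}{Bh},\qquad16B^2\le e^{L_1h^2/2}.$$
Then some $k\ge\psi'(t_0)+1$ satisfies
$$u_k\ge(4B)^{-1}\exp\{\psi(t_0)-t_0\psi'(t_0)-2L_2ht_1\}.$$

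*Proof.* Put $K_0=\psi'(t_0)$ and $K_2=\psi'(t_2)$, and note that $1-e^{-h}\ge h/2$. In $\sum_ku_ke^{kt_1}$, the terms with $k<K_0+1$ total at most $(2eB/h)e^{\psi(t_0)+K_0h}$. The terms with $k>K_2$ total at most $(2B/h)e^{\psi(t_2)-K_2h}$.

Both exponents are at most $\psi(t_1)-L_1h^2/2$. Since $2e+2<8$, the two ranges together contribute at most $e^{\psi(t_1)}/(2Bh)$. If $u$ is the largest $u_k$ in the remaining range, it follows that
$$\frac{2u}h\,e^{K_2t_1}\ge\frac{e^{\psi(t_1)}}{2Bh}.$$
Now use $\psi(t_1)\ge\psi(t_0)+K_0h$ and $K_2-K_0\le2L_2h$. ∎

We apply Lemma 2 to
$$u_k=\max_{\|f\|_\infty\le1}|\gamma_k(f)|=\sum_{s=0}^{n-1}|\gamma_k(\mathbf 1_s)|,$$
where $\mathbf 1_s$ is the indicator of $s$. By (9), $u_k\le e^{n\Lambda(t)-kt}$.

Take $\psi=n\Lambda$, $t_0=t_*$ and $h=W\sqrt{(\log\ell)/n}$, where $W^2\min_{[0,\bar t]}\Lambda''=10$. For large $\ell$ we have $n^{-1/2}\le h\le1$, $t_2\le\bar t$ and $nt_1^2\le C\ell$.

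**Step 1: the weighted sum.** By (9) and (7), on the line $t=t_1$,
$$2\sum_ku_ke^{kt_1}\ge\sum_sH_{\mathbf 1_s}(t_1)=\sum_s\max_v\,|q|\,R^{n-1}b_{n-1}(s;y).$$
Restrict $v$ to the interval
$$J=\{v\in[0,\pi]:\tfrac12\ell^{-1/2}\le|v-v_*|\le\ell^{-1/2}\}.$$
On $J$, (6) gives $|q|\ge c/\ell$. Since $\sigma(\cdot,t_1)$ is smooth and maximal at $v_*$, (8) gives $\log R\ge\Lambda(t_1)-Ct_1^2/\ell$. Hence $R^{n-1}\ge ce^{n\Lambda(t_1)}$ on $J$.

By (7), the image $y(J)$ is an interval of length $|y(J)|\ge c/\ell$. We claim that
$$\sum_s\max_{v\in J}b_{n-1}(s;y)\ge c\sqrt n/\ell.$$
If $(n-1)|y(J)|\ge2$, then $y(J)$ contains at least $(n-1)|y(J)|/2$ points $s/(n-1)$, and (11) proves the claim. Otherwise $n\le C\ell$, and the claim holds because the sum is at least 1.

Combining the three bounds,
$$\sum_ku_ke^{kt_1}\ge c\sqrt n\,\ell^{-2}e^{n\Lambda(t_1)}.$$

**Step 2: conclusion.** The hypotheses of Lemma 2 hold for large $\ell$ with $B=C\ell^2$, because $e^{L_1h^2/2}=\ell^5$. Also $L_2ht_1\le C\sqrt{\ell\log\ell}$. By (10), some $k\ge nx_*+1$ has $u_k\ge re^{-C\sqrt{\ell\log\ell}}$. Apply Lemma 1 to a profile attaining $u_k$. ∎

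### B.4. Proofs of Theorem 2 and Corollary 1

Vinayak et al. (2019, Lemma 4.4) use a generating function to bound the Bernstein coefficients of $T_K$ by $(n+1)e^{K^2/n}$. We also use a generating function, but an exact rate needs the exponent $nI_1(K/n)$, which is about half as large when $K\ll n$.

**Lemma 3.** Suppose $\ell\ge\ell_0$, $n\le M$ and $1/n\le t_0<t_\infty$. For every profile $f$,
$$\sup_{[0,1]}|F_f-P_f|+\frac{\|g_f\|_\infty}{\sqrt M}\le C\ell^{3/2}\Big\{H_f(t_0)e^{-Kt_0}+\frac1{\sqrt M}\max_{0\le t\le t_0}\frac{H_f(t)}{(\cosh t)^{n-d}}\Big\}.\tag{12}$$

*Proof.* Note that $\log n\le\ell$.

*Bias.* Compute the coefficients on the line $\operatorname{Im}\zeta=-t_0$ and sum a geometric series:
$$\Big|\sum_{k>K}\gamma_k(f)e^{\mathrm ikv}\Big|\le\frac{H_f(t_0)e^{-Kt_0}}{2\pi}\int_{-\pi}^\pi\frac{du}{|1-e^{-t_0+\mathrm iu}|}\le C\ell H_f(t_0)e^{-Kt_0}.$$
The negative frequencies give the complex conjugate.

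*Inversion.* Let $\tilde H(t)$ be the maximum of $|P_f(\sin^2(\zeta/2))|$ on $\operatorname{Im}\zeta=t$, and put
$$\Xi=\sup_{t\ge0}\tilde H(t)(\cosh t)^{-(n-d)}.$$
Fix $0<s<n$. Let $p=s/n$, $D=1-p+pe^{\mathrm iu}$ and $w=pe^{\mathrm iu}/D$. Then
$$D^nP_f(w)=\sum_{l=0}^ng_f(l)b_n(l;p)e^{\mathrm ilu}.$$
Write $w=\sin^2(\zeta/2)$. By (6), $\cosh(\operatorname{Im}\zeta)=|w|+|1-w|=1/|D|$. Hence $|D^nP_f(w)|\le\Xi|D|^d$.

Also $|D|^2=1-4p(1-p)\sin^2(u/2)$. Fourier inversion therefore gives
$$|g_f(s)|\,b_n(s;p)\le\frac\Xi{2\pi}\int_{-\pi}^\pi|D|^d\,du\le\frac{C\,\Xi}{\sqrt{d\,p(1-p)}}.$$
By (11), $|g_f(s)|\le C\Xi\sqrt{n/d}\le C\Xi\sqrt\ell$. The endpoint values $g_f(0)=P_f(0)$ and $g_f(n)=P_f(1)$ are bounded by $\Xi$.

*Bounding $\Xi$.* For $t\le t_0$, the Lebesgue constant of Fourier partial sums gives $\tilde H(t)\le C\ell H_f(t)$. For $t\ge t_0$, apply the maximum principle to $e^{\mathrm iK\zeta}P_f(\sin^2(\zeta/2))$, which is a polynomial in $e^{\mathrm i\zeta}$. This gives $\tilde H(t)\le e^{K(t-t_0)}\tilde H(t_0)$. Finally, since $K\le(n-d)x_*$,
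$$e^{Kt}(\cosh t)^{-(n-d)}\le e^{(n-d)I_1(x_*)}\le\sqrt M\qquad(t\ge0).\tag{13}$$
Thus $\Xi/\sqrt M$ is at most $C\ell$ times the expression in braces in (12). ∎

**Step 1: approximation and variance.** Let $\|f\|_\infty\le2$ and take $t_0=t_*$, which is at least $1/n$ by (10). Use $H_f\le2e^{n\Lambda}$. The function $e^{n\Lambda(t)}(\cosh t)^{-(n-d)}$ is increasing. By (13), each term in braces in (12) is therefore at most
$$2e^{n\Lambda(t_*)-Kt_*}\le2r\,e^{(dx_*+1)t_*}\le Cr,$$
where the last step uses (10) and $d\le2n/\ell$. Hence
$$\sup_{[0,1]}|F_f-P_f|+M^{-1/2}\|g_f\|_\infty\le C\ell^{3/2}r.\tag{14}$$
Conditionally on the first half, the numerator of (5) thus has mean absolute distance at most $C\ell^{3/2}r$ from $\int F_{\hat f}\,dG$.

**Step 2: the profile.** A cell containing $N$ clusters has conditional mean absolute error at most $\{2/(N+1)\}^{1/2}$, including when $N=0$. For $N\sim\mathrm{Bin}(M',p)$ we have $\mathbb E[(N+1)^{-1}]\le1/(M'p)$. Overlap then gives
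$$\max_s\mathbb E|\hat f(s)-f(s)|\le C\sqrt{n/M}.$$
The functional $f\mapsto\int F_f\,dG$ is linear, with nonnegative weights of total at most 1. So $\mathbb E|\int(F_{\hat f}-F_f)\,dG|\le C\sqrt{n/M}$.

**Step 3: the denominator.** Overlap implies $\mathbb E[Q]=\mathbb E[S/n]\ge\epsilon/2$. The denominator of (5) is at least $\epsilon/2$ and estimates $\mathbb E[Q]$ with mean absolute error at most $CM^{-1/2}$. Since $|\tau^\bullet|\le2$, Theorem 2 follows. ∎

**Proof of Corollary 1.** Convexity of $\operatorname{artanh}$ on $[0,1)$ gives
$$\Lambda_\delta(t)=2\operatorname{artanh}\{\bar\delta\tanh^2(t/2)\}\ge\bar\delta\,\Lambda_1(t).$$
Using the series for $I_1$, we obtain $I_\delta(x)\le\bar\delta I_1(x/\bar\delta)\le I_1(x)/\bar\delta$. Thus $r\ge M^{-1/(2\bar\delta)}$.

Theorem 1 now gives (a) for $n\ge\ell_0$. For each of the finitely many smaller $n$, Proposition 1 bounds the risk away from zero.

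Under the conditions of (b), $\sqrt{n/M}\le M^{-1/(2\bar\delta)}\le r$. Theorems 1 and 2, together with $-\log r\ge c\ell$, give (b).

If $M\ge4^n$, then $x_*=1$. If $n/\log M\to\infty$, then $x_*\to0$, $nx_*^2\sim\log M$ and $I_\delta(x_*)\sim x_*^2/(2\bar\delta)$. This gives (c). ∎

### B.5. Proof of Theorem 3

In this regime $\ell=\log M$ eventually, $\ell=o(n)$, $\log n=o(\ell)$ and $K\sim\sqrt{n\ell}$.

**Step 1: growth off the real line.** We show that for every fixed $u>0$, at $t=u\sqrt{\ell/n}$,
$$\log H_e(t)=\tfrac12\kappa nt^2+o(\ell).\tag{15}$$
By symmetry it suffices to consider $v\in[0,\pi]$. Note that $t\to0$ and $R^n\le e^{O(\ell)}$.

*Treated share.* Here $\Phi_e=qz$, so $1\le H_e(t)\le C$.

*Any treated peer.* Here $\Phi_e=q\{1-(1-z)^{n-1}\}$ and $|1-z|=R(1-y)$. Fix $\eta>0$. For $v\ge\eta$, $y$ is bounded away from zero, so eventually $|1-z|\le1$.

For $v\le\eta$, (7) gives $y\ge y(0,t)=\delta t^2/4+O(t^4)$, and (8) gives $\sigma\le\delta+C\eta+o(1)$. Hence
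$$\log|1-z|\le t^2\{\delta/4+C\eta+o(1)\}.$$
Letting $\eta\downarrow0$ proves the upper half of (15). At $v=0$ we have $\log|1-z|\sim\delta t^2/4$ and $|q|\ge t^2/4=e^{-o(\ell)}$, which proves the lower half.

*Threshold.* Let $s_0=\lceil\alpha(n-1)\rceil$ and $U(z)=\sum_{s\ge s_0}b_{n-1}(s;z)$, so that $\Phi_e=qU(z)$. If $|y-\alpha|\ge\eta$, then (7) and Hoeffding's inequality bound either $|U|$ or $|1-U|$ by $R^{n-1}e^{-2(n-1)\eta^2}\to0$. Otherwise $|U|\le R^{n-1}$, and (8) gives $\sigma\le\kappa+C\eta+o(1)$. This proves the upper half.

For the lower half, use $U'(z)=(n-1)b_{n-2}(s_0-1;z)$. On the line $\operatorname{Im}\zeta=t-1/n$, choose $v$ with $y=(s_0-1)/(n-2)$. This is possible for large $M$ by (7), and $v$ converges to an interior point of $(0,\pi)$. Near that point, $|q|$ and $|dz/d\zeta|$ are bounded below.

At the chosen point, $\sigma\to\kappa$, and (7) and (11) give $|U'(z)|\ge c\sqrt n\,R^{n-2}$. Cauchy's estimate on the disc of radius $1/n$ around it, with the monotonicity of $H_e$, yields $H_e(t)\ge cn^{-1/2}R^{n-2}$. This completes the proof of (15).

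**Step 2: upper bound.** In $\mathcal P_n(e)$ the profile equals $f(0)(1-e)+f(n-1)e$. Use $\hat f(0)(1-e)+\hat f(n-1)e$ as the estimated profile in (5). Steps 2 and 3 of B.4 contribute $C\sqrt{n/M}=M^{-1/2+o(1)}$.

Put $\bar\kappa=\max(\kappa,1)$ and $t_0=\bar\kappa^{-1}\sqrt{\ell/n}$. The estimated profile has $H(t)\le2\cosh t+4H_e(t)$. By (15) and monotonicity,
$$H(t)\le\exp\{\bar\kappa nt^2/2+o(\ell)\}\quad\text{uniformly on }[0,t_0].$$
On the same interval, $(\cosh t)^{n-d}=\exp\{nt^2/2+o(\ell)\}$. The logarithms of the two terms in braces in (12) are therefore at most
$$-\frac\ell{2\bar\kappa}+o(\ell)\qquad\text{and}\qquad-\frac\ell2+\frac{(\bar\kappa-1)\ell}{2\bar\kappa^2}+o(\ell)\le-\frac\ell{2\bar\kappa}+o(\ell).$$
This proves the upper bound.

**Step 3: lower bound for $\kappa>1$.** Fix $\eta>0$. Apply Lemma 2 with
$$u_k=|\gamma_k(e)|,\qquad\psi(t)=\kappa nt^2/2,\qquad t_0=\kappa^{-1}\sqrt{\ell/n},\qquad h=\eta\sqrt{\ell/n}.$$
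By (9) and (15), its hypotheses hold with $B=e^{o(\ell)}$. By (10), $\psi'(t_0)=\sqrt{n\ell}\ge nx_*$. Hence some $k\ge nx_*+1$ has
$$|\gamma_k(e)|\ge M^{-1/(2\kappa)-2\eta-2\kappa\eta^2-o(1)}.$$
The two laws in Lemma 1 with $f=e$ belong to $\mathcal P_n(e)$. Apply that lemma and let $\eta\downarrow0$.

**Step 4: lower bound for $\kappa\le1$.** Start from $\mathbb P_0$ of Lemma 1 with $f=e$. Multiply all outcomes in a cluster by an independent random sign with mean either $0$ or $M^{-1/2}/3$. Both laws lie in $\mathcal P_n(e)$, and the $\chi^2$ divergence per cluster is at most $1/(9M)$.

The targets differ by $\frac23M^{-1/2}\gamma_0(e)$. Moreover $F_e(q)\ge q(q_\delta-\alpha)_+$, with $\alpha=0$ for the first two mappings, so $\gamma_0(e)\ge c$. Le Cam's inequality gives risk at least $cM^{-1/2}$. ∎
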